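# Two samples suffice for belief-space planning with nonexpansive dynamics and monotone sensors

Claude

*Autonomous unpublished manuscript*

**Abstract** Hypothesis-based planners choose actions by reasoning about a few sampled states. Their convergence guarantee relies on an exact Bayes filter and deteriorates exponentially with the state dimension, $n$. We remove both limitations for deterministic systems on a convex state space whose dynamics never increase Euclidean distances and whose sensors are monotone, with Gaussian measurement noise. The system may be nonlinear and nonsmooth, and the initial belief is arbitrary within a known ball. Our algorithm stores two samples and a radius. It alternately spreads the samples apart and asks a deterministic planner in $2n$ dimensions to merge or distinguish them. Whatever the planner returns, the radius bounds the true error with high probability. If the planner always makes a fixed fraction of progress, the number of actions is nearly quadratic in $n$ at most, and for scalar sensors it is worst-case optimal up to logarithmic factors. On bounded state spaces we also show that the horizon needed for arbitrary priors is polynomially bounded in terms of the horizon needed for two-point priors at a finer accuracy. Examples show that exponentially many actions can be required if the dynamics expand slightly or the sensor is merely convex.

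## 1 Introduction

A robot that is unsure of the state of the world must often act in order to find out. The standard model of this situation, the partially observable Markov decision process, is intractable in general [13]. Practical planners therefore simplify the *belief*, the distribution over the underlying state. Gaussian approximations [16] are cheap, but they describe contact and saturation poorly. Particle approximations come with near-optimality guarantees. However, the required number of particles grows with the density ratio between the posterior and the sampling distribution [9], or with the inverse likelihood of the observations [4]. When a uniform belief over a static $n$-dimensional state must shrink from radius $R_0$ to radius $r$, that density ratio is at least of order $(R_0/r)^n$.

Platt, Kaelbling, Lozano-Pérez and Tedrake [14, 15] proposed an alternative. They plan a trajectory that distinguishes one hypothesis from a few samples of the belief, execute it while running a Bayes filter, and re-plan. They argue that two samples are enough for convergence, so that each planning problem has only $2n$ state variables. This leaves open whether the *whole* problem reduces efficiently to two-sample problems. The progress guaranteed per plan in [14] depends on the probability of a small ball, which can be exponentially small in $n$. The guarantee also needs an exact filter and a planner that never fails.

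This paper gives an efficient reduction for systems with nonexpansive deterministic dynamics and monotone sensors, as defined in Section 2. Let $m$ be the number of measurements per step and $\sigma$ their noise level. In this summary we suppress factors that are polylogarithmic in the inverse failure probability and in $\log(R_0/r)$.

1. Two samples are enough for *tracking* as well as planning. The algorithm runs no Bayes filter, and its error bound remains valid when the planner fails (Theorem 1).
2. Suppose that in $T$ steps any two states can be brought closer by a fixed factor, or made to give readings that differ in proportion to their distance. Then the state is localized in $O(nT\log(R_0/r)+mn^2\sigma^2/r^2)$ steps. For $m=1$, both terms are necessary in the worst case (Theorems 1 and 3).
3. Suppose only that the state space has diameter $R_0$ and that every two-point prior can be brought within about $r/\sqrt n$ of the goal in $T$ steps. Then every prior can be brought within $r$ of the goal in $O(nT\log(R_0/r)+mT^2R_0^2/\sigma^2)$ steps (Theorem 2).

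These bounds count actions. They do not bound the computation inside the two-sample planner.

The main idea is that the samples should not be drawn from the belief. We keep them about $\sqrt n$ times closer to each other than the current error bound, and we analyze the distance from the true state to the nearer one. Planning on exact posterior samples, as in [14], can take exponentially many steps on a system that our algorithm localizes in polynomially many (Theorem 5).

Several ingredients have precedents. Merging states two at a time is the classical way to synchronize an automaton or orient a part [11, 5], and state pairs also underlie a planning heuristic [7]. The classical argument uses one merge per state, which is exponential in $n$ after discretization. Our spreading step resembles bred vectors [19] and ensemble inflation [1], and its $1/n$ rate is that of random-direction search [12]. Our measurement update is an output injection of the kind used for monotone nonlinearities [2] and for dissipative systems that are not uniformly observable [17]. Ensemble Kalman filters are known to be accurate when the unobserved part of the state contracts uniformly [18]. Here a plan need only act on the two samples for which it was computed.

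Section 2 states the problem, Section 3 gives the algorithm, and Section 4 analyzes it. Section 5 proves lower bounds, and Section 6 applies the result to sensorless manipulation.

## 2 Problem Statement

The state lies in a closed convex set $X\subseteq\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm and $\Pi$ for the projection onto $X$. The system is
$$x_t=f(x_{t-1},u_t),\qquad z_t=h(x_t,u_t)+v_t,$$
where $f(\cdot,u)$ maps $X$ into $X$ and the $v_t$ are independent $N(0,\sigma^2I_m)$ vectors with $\sigma>0$. All maps, policies and planners are taken to be measurable. We make two assumptions, for all $x,y\in X$ and all actions $u$.

**(A1) The dynamics are nonexpansive:** $|f(x,u)-f(y,u)|\le|x-y|$.

**(A2) The sensor is monotone:** there is a known $m\times n$ matrix $C_u$, of operator norm at most one, with
$$\langle h(x,u)-h(y,u),\,C_u(x-y)\rangle\ \ge\ |h(x,u)-h(y,u)|^2 .$$

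Assumption (A1) covers translations, rotations, projections onto convex sets, and their compositions. Projections model quasi-static pushing against isotropic viscous resistance when the non-penetration constraints are convex [10], as they are for a row of boxes between two paddles.

Assumption (A2) holds if each reading is a nondecreasing 1-Lipschitz function of the corresponding coordinate of $C_ux$. This includes linear sensors, saturation, dead zones and spring-loaded contact probes. It also holds for $h=0$. It implies that $h(\cdot,u)$ is 1-Lipschitz.

We are given $c_0\in X$ and $R_0$ with $|x_0-c_0|\le R_0$, a goal $x_g$, an accuracy $0<r\le R_0$, and $\delta\in(0,1)$. The objective is to stop within $r$ of $x_g$ with probability at least $1-\delta$. Our guarantees hold for each $x_0$, and therefore for each prior. They also give the belief-state objective of [14]. By Markov's inequality, the probability of stopping while the exact posterior assigns less than $\omega$ to the goal ball is at most $\delta/(1-\omega)$.

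We use the parameters
$$\ell=\log\frac{9R_0}{r},\qquad L=4\log\frac{108\,\ell}{\delta},\qquad N=n+L,\qquad s^2=256\,\sigma^2(m+L).$$
From here on, $O(\cdot)$ hides only absolute constants.

## 3 Algorithm

The algorithm maintains samples $y^1,y^2\in X$ and a radius $R$. These determine
$$c=\frac{y^1+y^2}{2},\qquad w=\frac{y^1-y^2}{2},\qquad \rho=\frac{R}{300\sqrt N}.$$
The midpoint $c$ is the state estimate.

### 3.1 Creating plans

The planner has a horizon $T\ge1$, a contraction parameter $\kappa\in(0,1]$, and a positive nondecreasing threshold $\varphi(R)$. Given a sequence of actions, define the nominal trajectories by $\bar y^i_0=y^i$ and $\bar y^i_t=f(\bar y^i_{t-1},u_t)$.

**Problem 1.** Find $u_1,\dots,u_\tau$ with $\tau\le T$ such that either
$$\tfrac14|\bar y^1_\tau-\bar y^2_\tau|^2\le\max\{(1-\kappa)|w|^2,\ \rho^2\}\tag{1}$$
or
$$\frac1T\sum_{t=1}^{\tau}|h(\bar y^1_t,u_t)-h(\bar y^2_t,u_t)|^2\ge\varphi(R).\tag{2}$$

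We call a plan *merging* if it satisfies (1), and *separating* otherwise. Problem 1 is a deterministic, open-loop problem for two copies of the system.

### 3.2 Re-planning

Besides following the dynamics, the samples are changed by two *updates*. Right-hand sides refer to the values before the update.

**SPREAD.** Draw $\xi\in\mathbb R^n$ with independent, uniformly random coordinates $\pm\rho/\sqrt N$. Set
$$y^1\leftarrow\Pi(c+2w+\xi),\qquad y^2\leftarrow\Pi(c-2w-\xi),\qquad R^2\leftarrow R^2-\rho^2.$$

**CORRECT**$(u,z)$**.** Let $q=|h(y^1,u)-h(y^2,u)|^2$ and $\eta=\min\{1/(2T),\,q/s^2\}$. Set
$$y^i\leftarrow\Pi\big(y^i+\eta\,C_u^{\top}(z-h(y^i,u))\big),\qquad R^2\leftarrow\max\{0,\ R^2-\eta q/32\}.$$

```
 1  y1 = y2 = c0;  R = 2 R0
 2  while R > r/3 do
 3      if |w| <= rho then SPREAD
 4      else
 5          solve Problem 1 for u_1, ..., u_tau
 6          for t = 1 to tau do
 7              execute u_t, observe z_t, set yi = f(yi, u_t) for i = 1, 2
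 8              if the plan is separating then CORRECT(u_t, z_t)
 9              if R <= r/3 then break
10  execute actions that would take the state c to within r/2 of x_g
```
**Algorithm 1:** Two-sample re-planning

### 3.3 Illustration

Suppose that the samples coincide and that the error is $e=x-c$. After SPREAD, the squared distance from $x$ to the nearer sample is at most $|e|^2-2|\langle e,\xi\rangle|+|\xi|^2$. The middle term is typically of order $|e||\xi|/\sqrt n$. There is therefore a gain when $|\xi|$ is a small multiple of $|e|/\sqrt n$.

By (A1), no action can undo this gain. A plan that merges the samples passes it on to both, although the robot never learns which one was nearer. The doubling of $w$ makes a partial merge sufficient, because any advantage that has not been passed on is amplified at the next SPREAD.

The following *probe system* shows why belief samples behave differently. The state is a fixed point of the unit ball, and the prior is uniform on the unit sphere. For each unit vector $\theta$ there is a contact probe and a weaker range probe:
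$$h=\max\{0,\ \langle\theta,x\rangle-\tfrac12\}\qquad\text{and}\qquad h=\langle\theta,x\rangle/5.$$
Samples of this belief are nearly orthogonal. The best way to distinguish one from the others is to aim the contact probe at it, but that probe misses all but an exponentially small part of the sphere. Algorithm 1 starts its samples near the center, where the belief has no mass. Only the range probe distinguishes them there, and that probe is informative about the whole belief.

## 4 Analysis

We assume (A1) and (A2) throughout this section. Let $x$ be the current true state, $e=x-c$, and $D_i=|x-y^i|^2$. Our potential is
$$P=\tfrac34\min_iD_i+\tfrac14\max_iD_i=|e|^2+|w|^2-|\langle e,w\rangle| .$$
It is nondecreasing in each $D_i$, and
$$\tfrac34\max\{|e|^2,|w|^2\}\le P\le|e|^2+|w|^2.\tag{3}$$
By (A1), the motion in step 7 increases neither $P$ nor $|w|$.

We will show that the inequality $P\le R^2$ persists. Call an update or a plan *live* if this inequality has held at every moment up to its start. Primes denote values after an update. In the next two lemmas, expectations are over the update's own $\xi$ or $v$, conditional on everything earlier, including $x$.

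**Lemma 1.** *Suppose that $P\le R^2$, $|w|\le\rho$ and $0<\lambda\le 2L/R^2$. Then SPREAD satisfies*
$$\mathbb E\,e^{\lambda(P'-P+\rho^2)}\le e^{9\lambda\rho^2}.$$
*If also $|e|\ge R/2$, the left side is at most one.*

*Proof.* Let $a=\langle e,w\rangle$, $g=\langle e,\xi\rangle$ and $Y=|2a+g|-|a|$. Projection does not increase distances to $x$, and $|\xi|\le\rho$. Hence
$$P'-P\le|2w+\xi|^2-|w|^2-Y\le8\rho^2-Y.$$
The standard deviation of $g$ is $\nu=|e|\rho/\sqrt N$. By (3), $|e|\le2R/\sqrt3$, so $\lambda\nu\le 4L/(300\sqrt3N)<1/14$. Lemma 6 in the appendix gives $\mathbb E e^{-\lambda Y}\le e^{-\lambda\nu/14}$. The left side is therefore at most $\exp(\lambda(9\rho^2-\nu/14))$. If $|e|\ge R/2$, then $\nu\ge150\rho^2$ and the exponent is negative. ∎

For a correction, put $d_i=h(y^i,u)-h(x,u)$ and define its *progress* as $G=\eta(|d_1|^2+|d_2|^2)$. The robot does not know $G$, but it knows the lower bound $G\ge\eta q/2$.

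**Lemma 2.** *Suppose that $P\le R^2$ and $0<\lambda\le2L/R^2$. Then CORRECT satisfies $|w'|\le|w|$, $\eta q/32\le R^2/12$, and*
$$\mathbb E\,e^{\lambda(P'-P+\eta q/32+G/8)}\le1 .$$

*Proof.* Write $C=C_u$. The observation cancels in the difference of the samples before projection. So (A2) gives $4|w'|^2\le4|w|^2-2\eta q+\eta^2q\le4|w|^2$. By (3), $q\le4|w|^2\le16R^2/3$. Since $\eta\le1/2$, the second claim follows.

We have $z-h(y^i,u)=v-d_i$. By (A2),
$$\begin{aligned}D_i'&\le D_i-2\eta|d_i|^2+2\eta\langle v,C(y^i-x)\rangle+\eta^2|v-d_i|^2\\&\le D_i-\eta|d_i|^2+2\eta\langle v,C(y^i-x)\rangle+2\eta^2|v|^2 .\end{aligned}$$
The potential is the smaller of the averages of $(D_1,D_2)$ with weights $(\frac34,\frac14)$ and $(\frac14,\frac34)$. Bounding $P'$ with the weights that attain $P$ gives
$$P'-P\le-G/4+2\eta\langle v,b\rangle+2\eta^2|v|^2.$$
Here $b$ is the weighted average of the $C(y^i-x)$, so $|b|^2\le P\le R^2$.

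The choice of $\eta$ ensures that
$$\eta^2\sigma^2\le\frac{\eta q}{256(m+L)}.\tag{4}$$
Thus $\beta=4\lambda\eta^2\sigma^2\le\eta q/(32R^2)\le1/12$. A Gaussian integral gives
$$\begin{aligned}\log\mathbb E\,e^{\lambda(2\eta\langle v,b\rangle+2\eta^2|v|^2)}&=-\frac m2\log(1-\beta)+\frac{2\lambda^2\eta^2\sigma^2|b|^2}{1-\beta}\\&\le\lambda\eta^2\sigma^2(4m+8L)\ \le\ \frac{\lambda\eta q}{32}.\end{aligned}$$
The last claim follows because $\eta q/32+\eta q/32\le G/8$. ∎

The next lemma combines these estimates over the whole run. Let $r_j=2^{1-j}R_0$, for those $j\ge0$ with $r_j>r/3$. There are $O(\ell)$ such indices. An update belongs to *band* $j$ if it starts with $R\in(r_j/2,r_j]$.

**Lemma 3.** *For any planner, with probability at least $1-\delta$ the inequality $P\le R^2$ holds throughout the while loop and at its exit. Moreover, the expected total progress of the live corrections in band $j$ is at most $310\,r_j^2$.*

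*Proof.* For a live update, let $\gamma=1-R'^2/R^2$ and $\lambda=L/R'^2$. Both are determined before $\xi$ or $v$ is drawn. We have $\gamma\le1/2$, and hence $\lambda\le2L/R^2$. Since $P\le R^2$,
$$L\left(\frac{P'}{R'^2}-\frac P{R^2}\right)=\lambda(P'-P+\gamma P)\le\lambda(P'-P+\gamma R^2).\tag{5}$$
Here $\gamma R^2$ equals $\rho^2$ for SPREAD and $\eta q/32$ for CORRECT. Every live update ends with $R'^2\ge r^2/18$. Summing over live updates therefore gives
$$\sum\gamma\le\sum\log\frac{R^2}{R'^2}\le\log\frac{72R_0^2}{r^2}\le2\ell.\tag{6}$$

Let $Z=\exp(LP/R^2)$, which is initially at most $e^{L/4}$. Motion does not increase $Z$. By (5) and Lemmas 1 and 2, a live update has $\mathbb EZ'\le Z$ unless it is a SPREAD with $|e|<R/2$. In that case $P\le R^2/4+\rho^2\le R^2/2$ and $9\lambda\rho^2\le18L\gamma\le1$, so
$$\mathbb EZ'\le Ze^{18L\gamma}\le Z+36Le^{L/2}\gamma.$$
It follows that $Z+36Le^{L/2}(2\ell-\sum\gamma)$ is a nonnegative supermartingale when stopped at the first violation of $P\le R^2$. A violation requires $Z>e^L$. By the maximal inequality and $L\le(4/e)e^{L/4}$, its probability is at most
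$$73L\ell e^{-L/2}\le108\,\ell e^{-L/4}=\delta.$$

For the second claim, apply Jensen's inequality to Lemmas 1 and 2 and use (5). In band $j$, the conditional expected change of $P/R^2$ is at most $18\gamma$ for a live SPREAD, and at most $-G/(8r_j^2)$ for a live CORRECT. These updates are consecutive and start with $P/R^2\le1$. As in (6), their values of $\gamma$ sum to at most $\log8$. Since $P/R^2\ge0$, we obtain
$$\mathbb E\sum G\le8r_j^2(1+18\log8)\le310\,r_j^2.\qquad∎$$

Corrections move the samples off their nominal trajectories, so a separating plan may fail to separate them. The next lemma shows that a deviation large enough to spoil the plan is itself evidence of progress.

**Lemma 4.** *Consider a live separating plan that satisfies (2) with threshold $\varphi$, and condition on the past at its start. Let $A$ be the event that all $\tau$ of its corrections are performed and live. Let $\Gamma$ be the expected total progress of its live corrections. If $\Pr(A)\ge1/2$, then*
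$$\Gamma\ge p(\varphi):=\tfrac1{288}\min\{\varphi,\ T\varphi^2/s^2\}.$$

*Proof.* Let $I_t$ indicate that correction $t$ is performed and live. It is nonincreasing in $t$ and is determined before $v_t$. Just before that correction, let $b^i_t=|y^i-\bar y^i_t|$ and $B_t=(b^1_t)^2+(b^2_t)^2$. Then $B_1=0$.

The maps $f$ and $\Pi$ are nonexpansive, $\bar y^i_t\in X$, and $v_t$ has mean zero. On $I_t=1$, the conditional expectation of $I_{t+1}(b^i_{t+1})^2$ is therefore at most
$$(b^i_t+\eta|d_i|)^2+\eta^2m\sigma^2\le(1+\tfrac1T)(b^i_t)^2+(1+T)\eta^2|d_i|^2+\eta^2m\sigma^2.$$
We have $(1+T)\eta\le1$, and (4) gives $\eta^2m\sigma^2\le G_t/128$. Summing over $i$,
$$\mathbb E[I_{t+1}B_{t+1}]\le(1+\tfrac1T)\,\mathbb E[I_tB_t]+\tfrac{65}{64}\,\mathbb E[I_tG_t].$$
Hence $\mathbb E[I_tB_t]\le3\Gamma$ for all $t\le\tau$.

Because $h$ is 1-Lipschitz, term $t$ of the sum in (2) is at most $3(q_t+B_t)$ on $I_t=1$. The two cases in the definition of $\eta$, together with $\eta q_t\le2G_t$, give $q_t\le4TG_t+s\sqrt{2G_t}$. Multiply by $I_t$, sum over $t$, and use the Cauchy–Schwarz inequality:
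$$\varphi/2\le\varphi\Pr(A)\le21\Gamma+3s\sqrt{2\Gamma/T}.$$
One of the last two terms is at least $\varphi/4$, which proves the claim. ∎

**Lemma 5.** *Suppose that the planner always solves Problem 1, and put $\varphi_j=\varphi(r_j/2)$. Then there are at most $O(N\ell/\kappa)$ live merging plans and SPREAD updates. The expected number of live separating plans is at most*
$$2+O\Big(\sum_jr_j^2\Big[\frac1{\varphi_j}+\frac{s^2}{T\varphi_j^2}\Big]\Big).$$

*Proof.* Each SPREAD has $\gamma=1/(300^2N)$. By (6), the number $S$ of live ones is $O(N\ell)$.

Let $\Psi=\max\{0,\log(|w|^2/\rho^2)\}$, which starts at zero and is not increased by motion. A SPREAD leaves $|w'|\le3\rho$, and a live CORRECT does not increase $|w|$. By (6), the total increase of $\Psi$ during live updates is at most $S\log9+2\ell$. A live merging plan either lowers $\Psi$ by at least $\kappa$ or is followed by a live SPREAD. There are thus at most $S+(S\log9+2\ell)/\kappa$ such plans.

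By Lemma 4, each live separating plan satisfies $1\le2\Pr(A^c)+\Gamma/p(\varphi)$. The event $A^c$ occurs for at most one such plan, since no later plan is then live. A correction in band $j$ belongs to a plan whose threshold was at least $\varphi_j$. Summing over plans and applying Lemma 3 bounds the expected count by $2+\sum_j310\,r_j^2/p(\varphi_j)$. ∎

We can now state the main results. Call a system *$(T,\kappa)$-resolvable* if every pair $y^1,y^2\in X$ admits a sequence of at most $T$ actions that either multiplies $|y^1-y^2|^2$ by at most $1-\kappa$, or makes the left side of (2) at least $\kappa|y^1-y^2|^2$.

**Theorem 1.** *Assume (A1) and (A2). For every initial state with $|x_0-c_0|\le R_0$, there is an event $\mathcal E$ of probability at least $1-\delta$ with the following properties.*

1. *Whatever action sequences the planner returns, on $\mathcal E$ we have $|x-c|\le2R/\sqrt3$ throughout the loop. If the loop ends, then $|x-c|\le r/2$. If step 10 is then carried out, the final state is within $r$ of $x_g$.*
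2. *Suppose that the system is $(T,\kappa)$-resolvable, and let $\varphi(R)=4\kappa\rho^2$. Then Problem 1 is feasible at every call. If the planner solves it, the loop ends almost surely on $\mathcal E$, and its number of actions $M$ satisfies*
$$\mathbb E[M\mathbf 1_{\mathcal E}]=O\left(\frac{NT\ell}{\kappa}+\frac{N^2(m+L)\sigma^2}{\kappa^2r^2}\right).\tag{7}$$

*Proof.* Let $\mathcal E$ be the event in Lemma 3. Part 1 follows from (3) and (A1).

The planner is called only when $|y^1-y^2|>2\rho$, so resolvability implies feasibility. On $\mathcal E$, every plan and update is live. Each $\varphi_j$ is a constant multiple of $\kappa r_j^2/N$. There are $O(\ell)$ bands, and $\sum_jr_j^{-2}=O(r^{-2})$. Substituting in Lemma 5 and multiplying by $T$ gives (7). ∎

Resolvability can be replaced by a condition that is necessary if all priors are to be controlled to all accuracies. Let $T_\infty(r)$ be the least horizon within which, for every prior on $X$, some feedback policy stops within $r$ of $x_g$ with probability at least $3/4$. Define $T_2(r)$ in the same way, using only priors that are uniform on one or two points. The policies may depend on the prior and use unlimited computation. Clearly $T_2(r)\le T_\infty(r)$.

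**Theorem 2.** *Assume (A1) and (A2), and let $X$ have diameter at most $R_0$. Take $\delta=1/8$ and $\varepsilon=r/(900\sqrt N)$. If $T_2(\varepsilon)\le T$ for an integer $T\ge1$, then*
$$T_\infty(r)=O\left(NT\ell+(m+L)\,T^2\,\frac{R_0^2}{\sigma^2}\right).$$
*Algorithm 1 attains this bound for all priors at once, with $\kappa=1$, $\varphi=\sigma^2/T$, and planners that solve Problem 1 and step 10 whenever they are feasible within $T$ actions.*

*Proof.* We first show that Problem 1 is always feasible. Inside the loop, $\rho>\varepsilon$. So any sequence of at most $T$ actions that brings $y^1$ and $y^2$ within $2\varepsilon$ of each other satisfies (1).

Suppose that there is no such sequence, and take a policy that succeeds for the uniform prior on $\{y^1,y^2\}$. Let $Q_i$ be the law of its history when the initial state is $y^i$. No history is successful for both initial states. Success with probability $3/4$ therefore forces the total variation distance between $Q_1$ and $Q_2$ to be at least $1/2$. Pinsker's inequality and the chain rule give
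$$\frac12\le \mathrm{KL}(Q_1\|Q_2)=\frac1{2\sigma^2}\,\mathbb E_{Q_1}\sum_t|h(\bar y^1_t,u_t)-h(\bar y^2_t,u_t)|^2 .$$
Some action sequence thus makes the sum at least $\sigma^2$, and it satisfies (2).

The one-point prior at $c$ shows that step 10 needs at most $T$ actions. Since $\sum_jr_j^2=O(R_0^2)$, Lemma 5 bounds the expected number of live plans by $O(N\ell+(m+L)TR_0^2/\sigma^2)$. The number exceeds eight times this bound with probability at most $1/8$. The event $\mathcal E$ fails with probability at most $1/8$. In all other cases, the algorithm reaches the goal within the stated horizon. ∎

## 5 Lower bounds

The first two theorems of this section apply to all policies, including those that run an exact filter. We use two standard facts.

* If $x$ is uniform on the unit sphere, $|\theta|=1$ and $0\le a<1$, then $\Pr(\langle\theta,x\rangle\ge a)\le e^{-na^2/2}$ [3].
* A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to all of $\mathbb R^n$ with the same constant [8]. Composing the extension with $\Pi$ keeps its values in $X$.

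Throughout, $x_g=0$. We write $\hat y=y/|y|$, with $\hat 0$ an arbitrary unit vector.

**Theorem 3.** *Let $r\le1/10$. In each case below there is a system satisfying (A1) and (A2), and a prior on the unit ball, for which stopping within $r$ of the goal with probability $3/4$ requires the stated horizon $t$.*

1. *For any $T$ and $\kappa\le1/2$: the system is $(T,\kappa)$-resolvable, and $t\ge nT\log(1/r)/(2\kappa)$.*
2. *The system is $(1,1)$-resolvable with $m=1$, and $t\ge n^2\sigma^2/(20r^2)$.*
3. *For any $k$ with $2\log(2kn)<n$: any $k$ states can be sent exactly to the goal by one action, and $t\ge3n/(8\log(2kn))$.*

*Proof.* (1) Let $X$ be the unit ball, with the uniform prior and $h=0$. For each unit vector $\theta$, one action scales the component along $\theta$ by $(1-\kappa)^{1/(2T)}$. Repeating this action $T$ times along $y^1-y^2$ proves resolvability. The actions of any policy are independent of the state, and at most $t$ of them compose to a linear map with determinant at least $(1-\kappa)^{t/(2T)}$. The success probability is thus at most $r^n(1-\kappa)^{-t/(2T)}\le r^ne^{\kappa t/T}$. This gives the bound.

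(2) Let $X=\mathbb R^n$. An action applies any translation and measures $\langle\theta,x\rangle$ for any unit vector $\theta$. The prior is $N(0,I/(4n))$ conditioned on the unit ball, an event of probability at least $3/4$. A successful policy therefore succeeds with probability more than $1/2$ under the unconditioned Gaussian.

Under that prior, each posterior is Gaussian, and its precision matrix has trace at most $\Lambda=4n^2+t/\sigma^2$. Its density is at most $(\Lambda/(2\pi n))^{n/2}$. A ball of radius $r$ has volume at most $(2\pi er^2/n)^{n/2}$. Hence
$$\Big(4er^2+\frac{e\,t\,r^2}{n^2\sigma^2}\Big)^{n/2}\ge\frac12 .$$
The expression in parentheses must be at least $1/4$, which gives the bound.

(3) Let $X$ be the unit ball, with $h=0$ and the uniform prior on the sphere. Put $a^2=2\log(2kn)/n$. For each $y^1,\dots,y^k$, define an action that sends every $y^i$ to zero and multiplies by $\sqrt{1-a^2}$ on the cone
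$$\{x:\ \langle x,\hat y^i\rangle\le a|x|\ \text{ for all }i\}.$$
On this cone, $|x-y^i|^2\ge(1-a^2)|x|^2$. The map is therefore nonexpansive and extends to $X$.

Each cone omits at most a fraction $1/(2n)$ of the sphere. Suppose that $t<3/(4a^2)$, which implies $t\le n$. With probability at least $1/2$, the state lies in every cone used. Its final squared norm is then at least $(1-a^2)^t\ge1-ta^2>1/4$. ∎

Up to factors depending on $L$, the first term of (7) is thus optimal in all its parameters, and the second is optimal for fixed $m$ and $\kappa$. Part 3 shows that nearly $n$ plans can be needed even when polynomially many samples can be merged at once.

We next examine the hypotheses. Let $X$ be the unit ball, with the uniform prior on the sphere. Let $p_t$ be the largest probability with which a policy of horizon $t$ can estimate its final state to within $1/2$. This also bounds the probability of stopping within $1/2$ of the goal.

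**Theorem 4.** *There are systems with each of the following properties.*

1. *For any $a\in(0,1)$: (A1) and (A2) hold, $T_2(a)\le2$, and $p_t\le2te^{-na^2/2}+e^{-n/8}$.*
2. *For any $\epsilon\in(0,1]$: $h=0$, the dynamics are $(1+\epsilon)$-Lipschitz, $T_2(0)=1$, and $p_t\le2te^{-3\epsilon n/8}+e^{-n/8}$.*
3. *The state is static, the sensor is scalar, convex and 1-Lipschitz, the system is $(1,1/144)$-resolvable, and $p_t\le(t+1)e^{-n/8}$.*

*Proof.* In each construction, an action moves or senses only the states in one or two caps of the sphere. The bounds on $p_t$ then follow from Lemma 7 in the appendix.

(1) Let $h=0$, and let the actions be the projections onto the slabs $\{|\langle\theta,x\rangle|\le a\}$. The choice $\theta=\hat y$ moves $y$ into the ball of radius $a$, and every action fixes that ball pointwise. So $T_2(a)\le2$.

(2) Put $a^2=1-(1+\epsilon)^{-2}\ge3\epsilon/4$. For each $y^1,y^2$, define an action that sends both to zero and fixes every unit vector $x$ with $\langle x,\hat y^i\rangle\le a$ for $i=1,2$. Such an $x$ has $|x-y^i|\ge\sqrt{1-a^2}=1/(1+\epsilon)$. The map is therefore $(1+\epsilon)$-Lipschitz and extends to $X$.

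(3) For unit vectors $\theta$, let $h(x,\theta)=\max\{\langle\theta,x\rangle,|x|/2\}$. Given distinct $y,y'$ with $|y|\ge|y'|$, put $d=y-y'$ and take $\theta$ proportional to $\hat y+\hat d/2$. Since $\langle\hat y,\hat d\rangle\ge0$, we have $\langle\theta,\hat d\rangle\ge1/3$ and $\langle\theta,\hat y\rangle\ge2/3$. Thus $\langle\theta,y\rangle$ exceeds $\langle\theta,y'\rangle$ by at least $|d|/3$, and exceeds $|y'|/2$ by at least $|y|/6\ge|d|/12$. This proves resolvability. On the sphere, $h=1/2$ outside the cap $\langle\theta,x\rangle\ge1/2$. ∎

By part 1, no polynomial bound like that of Theorem 2 holds if $\sqrt N$ in the definition of $\varepsilon$ is replaced by $o(\sqrt{n/\log n})$. By parts 2 and 3, neither (A1) nor (A2) can be dropped from Theorem 1.

Finally, we return to the probe system. It satisfies (A1) and (A2) and is $(1,1/25)$-resolvable. For fixed $\sigma$ and $\delta$, Theorem 1 localizes it to within $1/2$ in $O(n^2)$ steps. Compare the following rule. At each re-planning step, choose a hypothesis $x^1$ on the sphere from the history, draw $x^2,\dots,x^k$ from the exact posterior, and execute one or more steps of a fixed-horizon plan minimizing
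$$\sum_{i=2}^k\exp\Big(-\frac1{2\sigma^2}\sum_t|h(x^i,u_t)-h(x^1,u_t)|^2\Big).$$
This is the information cost of [14], with its smoothing covariance set to zero.

**Theorem 5.** *On the probe system, for any $k\ge2$, an estimate computed after $t$ steps of this rule is within $1/2$ of the state with probability at most $k(t+1)^2e^{-n/8}$.*

*Proof.* Suppose that $\langle x^i,x^1\rangle\le1/2$ for all $i\ge2$. The contact probe along $x^1$ then gives a difference of $1/2$ for every $i$, while a range probe gives at most $2/5$. So no minimizing plan uses a range probe.

Now modify the rule by replacing each range probe with the contact probe in the same direction. By Lemma 7, each hypothesis of the modified rule has inner product above $1/2$ with the true state with probability at most $(t+1)e^{-n/8}$. Given the history, a posterior sample has the same law as the true state, so the same bound holds for each sample.

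The two rules therefore differ with probability at most $(k-1)t(t+1)e^{-n/8}$. By Lemma 7, the modified rule succeeds with probability at most $(t+1)e^{-n/8}$. Adding these bounds proves the claim. ∎

## 6 Sensorless manipulation application

Sensorless manipulation asks for one action sequence that brings *every* initial state to nearly the same place [6]. For finite systems, the classical pairwise argument [11, 5] uses up to one plan per state. Under (A1), the number of states can be replaced by the dimension.

**Corollary 1.** *Let $X\subset\mathbb R^n$ be compact and convex, and assume (A1). Suppose that for any two states, some sequence of at most $T$ actions multiplies their squared distance by at most $1-\kappa$. Then for each $\epsilon\in(0,1/2]$, a single sequence of $O(nT\kappa^{-1}\log(1/\epsilon))$ actions maps $X$ into a set of diameter at most $\epsilon\operatorname{diam}X$.*

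*Proof.* Let $K\subseteq X$ lie within $R_0$ of a point $c_0\in X$. By a volume comparison, $K$ has an $(R_0/4)$-net of at most $9^n$ points. Run the loop of Algorithm 1 with $h=0$, $r=R_0/2$ and $\delta=9^{-n}/2$, using merging plans only. Then $\ell=O(1)$ and $N=O(n)$, and the run does not depend on the true state.

By a union bound, with probability at least $1/2$ the event $\mathcal E$ holds for every net point. In that case, Lemma 5 shows that the run uses $O(n/\kappa)$ plans, and every net point ends within $R_0/4$ of $c$. By (A1), the image of $K$ lies within $R_0/2$ of $c\in X$. Start from $K=X$ and $R_0=\operatorname{diam}X$, and repeat this construction $\lceil\log_2(2/\epsilon)\rceil$ times. ∎

The net appears only in the proof. The randomized construction simulates two states. By part 1 of Theorem 3, the length is optimal up to an absolute constant for $\kappa\le1/2$ and $\epsilon\le1/20$.

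## 7 Discussion

Hypothesis-based planning aims to solve a belief-space problem using only planning problems of about the size of the fully observed one. For nonexpansive dynamics and monotone sensors, we have shown that this can be done with polynomial overhead and without representing the belief at all. When the planner fails, the algorithm may stall, but its error bound remains valid.

The assumptions are restrictive. A laser swept across a gap, as in the experiments of [14], is not a monotone sensor, and frictional pushing need not be nonexpansive. Theorem 4 shows that an extension to such systems must use further structure. We have not treated process noise, optimized the constants, or run experiments. We also do not know whether the second term in Theorem 2 can be improved.

## Appendix

**Lemma 6.** *Let $g$ be a linear combination of independent uniform signs, with standard deviation $\nu$. Let $a\in\mathbb R$ and $Y=|2a+g|-|a|$. If $\lambda\ge0$ and $\lambda\nu\le1/14$, then $\mathbb Ee^{-\lambda Y}\le e^{-\lambda\nu/14}$.*

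*Proof.* Condition on $|g|$. The two signs of $g$ are equally likely. One gives $Y=|a|+|g|\ge|g|$. The other gives $Y=\big|2|a|-|g|\big|-|a|\ge-|g|/2$. For $t\ge0$ we have $e^t-e^{t/2}\ge t/2$, and hence $(e^{-t}+e^{t/2})/2\le\cosh t-t/4$. Therefore
$$\mathbb Ee^{-\lambda Y}\le\mathbb E\cosh(\lambda g)-\lambda\,\mathbb E|g|/4.$$
By independence, $\mathbb E\cosh(\lambda g)\le e^{\lambda^2\nu^2/2}\le1+\lambda^2\nu^2$. Since $\mathbb Eg^4\le3\nu^4$, Hölder's inequality gives $\mathbb E|g|\ge\nu/\sqrt3$. The right side is thus at most $1+\lambda^2\nu^2-\lambda\nu/7\le1-\lambda\nu/14$. ∎

**Lemma 7.** *Let $x_0$ be uniform on the unit sphere. Suppose that each action $u$ has an exceptional subset of the sphere, of measure at most $\alpha$, and that on the rest of the sphere $f(x,u)=x$ and $h(x,u)$ is constant in $x$. Let a policy take at most $t$ actions and then output a unit vector $\theta$. Then*
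$$\Pr\big(\text{the state has moved, or }\langle\theta,x_0\rangle\ge\tfrac12\big)\le t\alpha+e^{-n/8}.$$
*The same bound holds for the probability of estimating the final state to within $1/2$.*

*Proof.* Define a reference run with the same noise and internal randomness, in which each reading is the action's constant plus the noise. This run is independent of $x_0$. So $x_0$ lies in one of its exceptional sets with probability at most $t\alpha$. Otherwise, by induction on time, the real run coincides with the reference run and the state does not move. The output of the reference run satisfies $\langle\theta,x_0\rangle\ge1/2$ with probability at most $e^{-n/8}$.

For the last claim, an estimate $y$ with $|y-x_0|\le1/2$ satisfies $\langle\hat y,x_0\rangle\ge\sqrt3/2$. Apply the first claim with $\theta=\hat y$. ∎
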